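# NEARLY PARAMETRIC RATES FOR ALMOST EVERY SQUARE INTEGRABLE RANDOM VECTOR, AND OTHER GENERICITY ANALYSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prevalence, the infinite dimensional version of "almost every," is applied to the square integrable random vectors on a non-atomic, countably generated probability space, rather than to their distributions or regression functions.

There is a single estimator such that, for any $a_n\to\infty$, however slowly, it recovers the regression function of almost every $(Y,X)$ at rate $a_n/\sqrt n$, uniformly on compact sets and with any number of regressors. No estimator attains the rate $1/\sqrt n$ outside a shy set.

Almost every $(Y,Z,W)$ has no square integrable instrumental regression. Whatever the number of regressors, almost every $(Z,W)$ is boundedly complete, and is $L^2$-complete if there are at least three instruments. For any preassigned rate, almost every $(Z,W)$ makes that rate unattainable uniformly over a Hölder ball.

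Integrated conditional moment (ICM) tests continuously parametrized by an infinite compact metric space are prevalently consistent if and only if the separable Banach space of test functions is B-convex. These results settle the conjectures in Stinchcombe (2002).

## 1. Introduction

Fast nonparametric rates require smoothness. Instrumental regression requires that an integral equation have exactly one solution. A consistent ICM test requires test functions with dense span. Each requirement can fail, and one would like to know whether failure is the rule or the exception.

Stinchcombe (2002) posed these questions in terms of prevalence. He showed that, for the standard regression schemes, only a shy set of targets can be approximated at any given rate. Fraysse (2013) found that the generic rates of some classical estimators in Besov spaces equal the minimax rates. The natural reading is that smoothness is exceptional and that the curse of dimensionality is typical.

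Those results perturb the target function. For instrumental regression, Stinchcombe instead took the random variables themselves as primitives. He left the main questions in that setting open, because adding random variables has no evident relation to conditioning on them. He also left open the prevalence of consistency among finitely parametrized ICM tests.

This paper works out the statistical behavior of almost every square integrable random vector on a non-atomic, countably generated probability space, and then turns to the ICM question. The answers are:

1. Regularity conditions on densities obey a zero-one law. A Banach space of integrable functions on which convolution acts contractively contains the density of almost every random vector, unless the Fourier transforms of its members have a common zero. In that case it does so only on a shy set.
2. The generic rate for regression and density estimation, uniformly on compact sets, is $n^{-1/2}$ up to an arbitrarily slowly growing factor, in every dimension. No estimator can remove the factor. If the $d$ observables must be $\alpha$-Hölder functions of $k>\alpha d$ uniform shocks, $0<\alpha\le1$, the generic $L^2$ exponent for density estimation is $\frac12-\frac{\alpha d}{2k}$.
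3. Square integrable instrumental regressions generically do not exist. Bounded ones are generically unique when they do exist, with no order condition. Their generic minimax rates over Hölder balls are slower than any preassigned rate.
4. Among ICM tests continuously parametrized by an infinite compact metric space, consistency is prevalent exactly when the space of test functions is B-convex. This covers $L^p$, $1<p<\infty$. In $L^1[0,1]$, $c_0$ and $C[0,1]$, consistency is neither prevalent nor shy.

The rates are asymptotic, with constants that depend on the random vector, and the prevalent set depends on the rate prescribed. Each section discusses the closest earlier work and the limits of its conclusions.

Section 2 gives background. Section 3 contains the smoothing theorem used in Sections 4 and 5, which treat rates and instruments. Section 6, on ICM tests, can be read by itself. All proofs are in Section 9.

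## 2. Shy Sets and Their Witnesses

2.a. **Shyness.** A subset of a separable Banach space $\mathfrak X$ is **shy** if it lies in a universally measurable $S$ for which some compactly supported probability $\eta$ satisfies $\eta(S+x)=0$ for all $x$. The complement of a shy set is **prevalent**, and "almost every" means "all in a prevalent set." Countable unions of shy sets are shy (Christensen 1974; see also Hunt, Sauer and Yorke 1992).

The following standard facts will be used without further comment.

1. A universally measurable $S$ is shy if some random element $\xi$ of $\mathfrak X$, called a **witness**, satisfies $\mathbf P(x+\xi\in S)=0$ for every $x$. (Condition $\xi$ on a compact set.)
2. A universally measurable set is shy if it meets every translate of some finite dimensional subspace in a Lebesgue null set.
3. If $S$ is shy, so is its product with another separable Banach space.
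4. A set containing a translate of every compact set is not shy.

2.b. **Random vectors.** Throughout, $(\Omega,\mathcal F,P)$ is non-atomic, $\mathcal A$ is a countable field generating $\mathcal F$, and $L^2_d=L^2(\Omega,\mathcal F,P;\mathbb R^d)$. The symbols $P,E$ refer to $\Omega$ and to iid samples, while $\mathbf P,\mathbf E$ refer to the witness. The **mesh** of a finite partition of $\Omega$ is the largest probability of a cell. On $\mathbb R^d$, $|\cdot|$ is the maximum norm.

For $w\in L^2_1$ and $X\in L^2_d$, put
$$\varphi_{w,X}(t)=E\big[w\,e^{it\cdot X}\big].$$
This is the Fourier transform of the measure $B\mapsto E[w1_B(X)]$. Its density, when there is one, is written $f_w$, with $f=f_1$ and $f_A=f_{1_A}$. The regression function is $m(x)=E(Y|X=x)=f_Y(x)/f(x)$.

## 3. The Generic Smoothness of Random Vectors

3.a. **Overview.** Adding independent noise to $X$ smooths its distribution. No non-constant noise is independent of every $X$, but a randomly chosen one can be nearly independent of any given $X$.

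Let $\zeta$ have independent coordinates with density proportional to $(\sin(x/4)/x)^4$. It has finite variance, and its characteristic function vanishes on $\{|t|\ge1\}$. Given $\delta_j>0$, choose finite partitions $\mathcal P_j$ of mesh at most $\delta_j$ and independent copies $\zeta_{j,c}$ of $\zeta$. Set
$$\xi=\sum_{j\ge1}\xi_j,\qquad \xi_j=2^{-j}\sum_{c\in\mathcal P_j}\zeta_{j,c}1_c. \tag{1}$$
Since $\sum_j\mathbf E\|\xi_j\|_2<\infty$, this is a random element of $L^2_d$ however small the $\delta_j$ are.

**Lemma 3.1.** *If $w$ is complex valued and square integrable, and $|t|\ge2^j$, then* $\mathbf E\,|E[w\,e^{it\cdot\xi_j}]|^2\le\delta_j\|w\|_2^2$.

3.b. **Arbitrarily fast decay and a zero-one law.**

**Theorem 3.1.** *For every continuous $\Lambda:\mathbb R^d\to[1,\infty)$, there are a witness of the form (1) and a $C<\infty$ such that, for all $X_0\in L^2_d$ and $w\in L^2_1$,*
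$$\mathbf E\int|\varphi_{w,X_0+\xi}(t)|^2\Lambda(t)\,dt\le C\|w\|_2^2. \tag{2}$$
*Hence $\int|\varphi_{Y,X}|^2\Lambda<\infty$ for almost every pair $(Y,X)$, and also, for each fixed $Y$, for almost every $X$.*

**Corollary 3.1.** *For almost every $X\in L^2_d$, the densities $f_A$ with $A\in\mathcal A$ and $P(A)>0$ exist, are strictly positive on $\mathbb R^d$, and extend to entire functions. For almost every $(Y,X)$, the regression function is real analytic.*

**Definition 3.1.** *A **regularity class** is a Banach space $B$, continuously embedded in $L^1(\mathbb R^d)$, such that $g*h\in B$ and $\|g*h\|_B\le\|g\|_1\|h\|_B$ whenever $g\in L^1$ and $h\in B$.*

The integrable members of a Hölder, Sobolev or Besov space form a regularity class. So do the integrable functions whose Fourier transforms decay at a prescribed rate.

**Theorem 3.2.** *Let $B$ be a regularity class. The set of $X\in L^2_d$ having a density in $B$ is shy if the Fourier transforms of the members of $B$ have a common zero, and is prevalent otherwise.*

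3.c. **Comments.** Second moment bounds on Fourier transforms of random image measures go back to Berman (1969) and Kahane (1985). Bayart and Heurteaux (2013) used stochastic processes as witnesses. Related multiscale constructions for continuous maps appear in Dougherty (1994) and Balka, Darji and Elekes (2016).

The closest work is Galeati and Gubinelli (2020). Using Gaussian witnesses, they show that almost every continuous path has a $C^\infty$ occupation density. They also treat exponential Fourier decay, hence analytic densities, for $L^p$ paths. Exponential decay already gives density estimation within a power of $\log n$ of the parametric rate.

Theorems 3.2, 4.1 and 5.3 need arbitrary decay. A centered Gaussian $\xi$ cannot satisfy (2) for arbitrary $\Lambda$, since Jensen's inequality gives $\mathbf E\varphi_{1,\xi}(t)\ge e^{-C|t|^2}$.

3.d. **Interpretational issues.** The linear operation on distributions is mixing, which preserves singularities. The linear operation on random variables is addition, which generically destroys them. Thus Stinchcombe (2002, Theorem 5.2) finds that a prevalent distribution is not absolutely continuous with respect to the product of its marginals. By Corollary 3.1, the distribution of a prevalent random vector is.

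## 4. Generic Rates for Nonparametric Estimation

The data are $n$ iid copies of $(Y,X)\in L^2_{1+d}$. Estimators are Borel functions of the data.

4.a. **One estimator for all rates.** Divide the frequencies into shells $S_0=\{|t|<2\}$ and $S_j=\{2^j\le|t|<2^{j+1}\}$, $j\ge1$. Put
$$\|\varphi\|_{(j)}=\int_{S_j}|\varphi(t)|e^{|t|}dt,\qquad b_j=2^j\int_{S_j}e^{|t|}dt.$$
For $w=1$ and for $w=Y$, form $\hat\varphi_w(t)=n^{-1}\sum_{l\le n}w_le^{it\cdot X_l}$. Keep it on the shells where $\|\hat\varphi_w\|_{(j)}>2b_j/\sqrt n$, and replace it by $0$ elsewhere. Only finitely many shells are kept, because $\hat\varphi_w$ is bounded. Fourier inversion gives $\hat f_n$ and $\hat f_{Y,n}$. Set $\hat m_n=\hat f_{Y,n}/\hat f_n$, with the value $0$ where $\hat f_n=0$.

This is block thresholding in the manner of Hall, Kerkyacharian and Picard (1998). It has no tuning parameter.

**Theorem 4.1.** *Let $a_n\to\infty$. For almost every $(Y,X)\in L^2_{1+d}$, every compact $Q\subset\mathbb R^d$, and every multi-index $\gamma$,*
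$$\sup_Q|\partial^\gamma(\hat m_n-m)|+\sup_{\mathbb R^d}|\partial^\gamma(\hat f_n-f)|=o_P\big(a_n/\sqrt n\big).$$
*For each fixed $Y\in L^2_1$, the same holds for almost every $X$.*

For example, the rate $n^{-1/2}\log\log\log n$ is attained at almost every $(Y,X)$, whatever $d$ is.

4.b. **The factor cannot be removed.** Exactly band-limited densities can be estimated at the parametric rate (Ibragimov and Khasminskii 1982). Almost every density comes arbitrarily close to being band-limited, so one might expect that rate to be generic. It is not.

**Theorem 4.2.** *Fix $x_0\in\mathbb R^d$ and any real valued estimators $T_n$. The set of $(Y,X)\in L^2_{1+d}$ for which $f$ is positive and continuous, $m$ is continuous, and $T_n-m(x_0)=O_P(n^{-1/2})$, is shy. The same is true with $f(x_0)$ in place of $m(x_0)$.*

Like Le Cam's (1953) theorem that superefficiency is confined to a null set, this bound holds at almost every point rather than in the worst case. The difficulty is that the least favorable direction depends on $(Y,X)$, while a witness may not. The proof shows that one countable family of directions serves for almost every $(Y,X)$.

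4.c. **Finitely many shocks.** An element of $L^2_d$ may depend on the state very irregularly. Suppose instead that $\Omega=[0,1]^k$ with Lebesgue measure. For $0<\alpha\le1$, let $c^\alpha$ be the closure of the smooth maps $[0,1]^k\to\mathbb R^d$ in the $\alpha$-Hölder norm, so that $c^1=C^1$. The data are $n$ iid copies of $X$.

**Theorem 4.3.** *Let $0<\alpha\le 1$, $k>\alpha d$, and $\rho=\frac12-\frac{\alpha d}{2k}$.*

1. *There are estimators $\hat f_n$ such that almost every $X\in c^\alpha$ has a density $f\in L^2(\mathbb R^d)$ with $\|\hat f_n-f\|_2=O_P(n^{-\rho+\epsilon})$ for all $\epsilon>0$.*
2. *For any $L^2(\mathbb R^d)$-valued estimators $\hat f_n$, the set of $X\in c^\alpha$ having a density with $\|\hat f_n-f\|_2=O_P(n^{-\rho-\epsilon})$ for some $\epsilon>0$ is shy.*

Part 1 follows from the classical Gaussian argument cited in §3.c. The new content is the matching lower bound.

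4.d. **Interpretational issues.** There is no conflict with Stinchcombe's slow rates. He holds the regressors fixed and perturbs the target, whereas the witness (1) perturbs the regressors, and prevalence has no Fubini theorem. Theorem 4.3 shows that the phenomenon does not depend on discontinuous or unbounded variables. Even for $C^1$ observables, the generic exponent is governed by the ratio of observables to shocks, and it tends to $\frac12$ as the number of shocks grows.

## 5. Generic Instrumental Regressions

Let $Y\in L^2_1$, let $Z\in L^2_p$ be the regressors, and let $W\in L^2_q$ be the instruments. An **instrumental regression** is an $h$ with $h(Z)\in L^2_1$ and
$$E(Y-h(Z)\,|\,W)=0.$$
Write $L^2(Z)$ for the square integrable functions of $Z$, and $\pi_W$ for $E(\cdot|W)$.

5.a. **Existence.** Stinchcombe (2002, §5.a) observed that, in the sense of Baire category, a generic random variable reveals the whole state, so that instrumental regressions always exist. He conjectured that prevalence gives the opposite answers.

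For a finite partition $\mathcal Q$, let $D(\mathcal Q,Z)=\sum_{c\in\mathcal Q}E[P(c|Z)^2]$. This equals $1$ when $Z$ reveals the cell, and is small when $Z$ leaves it very uncertain.

**Lemma 5.1.** *There is a witness $\xi$ in $L^2_p$ with the following property. For any $\epsilon_k>0$ there are $\mu_k>0$ such that, if each $\mathcal Q_k$ has mesh at most $\mu_k$, then for every $Z_0$, almost surely $D(\mathcal Q_k,Z_0+\xi)=O(\epsilon_k)$.*

**Theorem 5.1.** *The set of $Z\in L^2_p$ with $\sigma(Z)=\mathcal F$ up to null sets is shy. The set of $(Z,W)\in L^2_{p+q}$ with $\pi_W(L^2(Z))=L^2(W)$ is shy.*

This proves both conjectures. Without a Fubini theorem, it does not say what happens for a generic triple. It also says nothing about uniqueness.

5.b. **Triples and completeness.** Call $(Z,W)$ **$L^s$-complete** if $h(Z)\in L^s$ and $E(h(Z)|W)=0$ imply $h(Z)=0$ a.s.

**Theorem 5.2.** *Let $p,q\ge1$ be arbitrary.*

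1. *Almost every $(Y,Z,W)\in L^2_{1+p+q}$ has no instrumental regression.*
2. *If $s\ge2$ and $s>1+2/q$, then almost every $(Z,W)\in L^2_{p+q}$ is $L^s$-complete.*

So one instrument generically gives bounded completeness, and three give $L^2$-completeness, for any number of regressors. Andrews (2011) and Chen, Chernozhukov, Lee and Newey (2014) obtain generic completeness by randomizing densities or operators. Here the operator is a nonlinear and discontinuous function of what is perturbed, and a different argument is needed.

5.c. **Rates.** Let $\mathcal H$ be a class of measurable functions on $\mathbb R^p$, bounded by $1$, that contains $0$ and a non-zero multiple of $\cos(jz_1)$ for each $j\in\mathbb N$. Unit Hölder balls of any order qualify, as does the unit ball of bounded analytic functions on a strip. Given the law of $(Z,W)$, a **model** consists of an $h\in\mathcal H$ and a conditional law for $Y$ such that $E(Y-h(Z)|W)=0$ and $E((Y-h(Z))^2|W)\le2$.

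**Theorem 5.3.** *Fix such an $\mathcal H$ and any positive $r_n\to0$. For almost every $(Z,W)\in L^2_{p+q}$,*
$$\liminf_n\ \inf_{\hat h_n}\ \sup_{\text{models}}\ P\big(\|\hat h_n-h\|_{L^2(P_Z)}>r_n\big)\ge\tfrac12,$$
*even if the estimators may use the law of $(Z,W)$.*

5.d. **Interpretational issues.** Theorems 4.1 and 5.3 have the same cause: the smoothness that makes regression easy is what an instrumental regression must undo. The proof of completeness uses rare, large values of the instruments, a form of identification at infinity (Chamberlain 1986). Generic identification is therefore little comfort for estimation. Whether $L^2$-completeness is prevalent when $q\le2$ is not decided here.

## 6. The Generic Consistency of Parametrized ICM Tests

6.a. **The question.** Let $\Theta$ be an infinite compact metric space and $\mathfrak X\neq\{0\}$ a separable real Banach space of test functions. Call $F\in C(\Theta;\mathfrak X)$ **consistent** if $F(\Theta)$ has dense span. Equivalently, no non-zero continuous linear functional, representing a misspecification, annihilates every $F(\theta)$.

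Stinchcombe (2002, Theorem 6.2) showed that consistency is Baire generic and conjectured that it is prevalent. His statement concerns dense $G_\delta$ vector subspaces of $C(\Theta;\mathfrak X)$. By Baire's theorem, such a subspace meets each of its translates, so it is the whole space.

6.b. **The answer.** The space $\mathfrak X$ is **B-convex** if there are $r>1$ and $C$ such that
$$\mathbf E\Big\|\sum_i\sigma_ix_i\Big\|\le C\Big(\sum_i\|x_i\|^r\Big)^{1/r} \tag{3}$$
for all finite families $x_i$, where the $\sigma_i$ are independent fair signs. By Pisier (1973), if this fails then for every $n$ there are unit vectors $x_1,\dots,x_n$ with
$$\Big\|\sum_ia_ix_i\Big\|\ge\tfrac12\sum_i|a_i|\quad\text{for all }a\in\mathbb R^n. \tag{4}$$

**Theorem 6.1.** *For $\Theta$ and $\mathfrak X$ as in §6.a, the set of consistent $F\in C(\Theta;\mathfrak X)$ is never shy. It is prevalent if and only if $\mathfrak X$ is B-convex.*

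6.c. **Interpretational issues.** The conjecture is true for the $L^p$ and Sobolev spaces, $1<p<\infty$, in which ICM tests are usually set. It is false for $L^1[0,1]$, for $C[0,1]$, and for $c_0$, which has a separable dual. It fails even for the reflexive $\ell_2$-sum of the spaces $\ell_1^n$. The dimension of $\Theta$ plays no role. What matters is whether averaging with random signs cancels bounded vectors uniformly.

## 7. Concluding Remarks

Regression: Whether smoothness is exceptional depends on what is taken as primitive. Among square integrable random vectors it is the rule, and the generic local rate falls short of the parametric one by less than any prescribed diverging factor.

Instruments: Existence is a substantive restriction, whatever the number of instruments. Bounded completeness is generic, but it carries no guarantee of a rate.

Specification testing: In a B-convex space, almost any continuous parametrization gives a consistent test. In other spaces, genericity alone does not settle the matter.

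## 9. Proofs

Constants $C$ and $c$ may change from line to line.

**Proof of Lemma 3.1.** We have $E[we^{it\cdot\xi_j}]=\sum_cE[w1_c]\exp(i2^{-j}t\cdot\zeta_{j,c})$. The exponentials are independent, with modulus $1$ and mean $0$. The second moment is therefore
$$\sum_c|E[w1_c]|^2\le\sum_cP(c)E[|w|^21_c]\le\delta_j\|w\|_2^2.\qquad∎$$

**Proof of Theorem 3.1.** With the shells $S_j$ of §4.a, put $\delta_0=1$ and $\delta_j=2^{-j}/\int_{S_j}\Lambda$ for $j\ge1$. For $t\in S_j$ with $j\ge1$, condition on all levels except $\xi_j$, and apply Lemma 3.1 to $we^{it\cdot(X_0+\xi-\xi_j)}$. This gives
$$\mathbf E|\varphi_{w,X_0+\xi}(t)|^2\le\delta_j\|w\|_2^2\qquad(t\in S_j), \tag{5}$$
which is trivial for $j=0$. Multiplying by $\Lambda$ and integrating gives (2).

The map $(Y,X,t)\mapsto\varphi_{Y,X}(t)$ is continuous, so the sets in question are Borel. The witnesses are $(0,\xi)$ for pairs and $\xi$ for fixed $Y$. ∎

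**Proof of Corollary 3.1.** Let $\mathcal G_0$ be the set of $X$ with $\int|\varphi_{1_A,X}|^2e^{|t|^2}dt<\infty$ for all $A\in\mathcal A$. It is Borel, prevalent, and invariant under adding $\mathcal A$-simple functions. On $\mathcal G_0$, Fourier inversion shows that each $f_A$ is entire and that $f_A(x)$ is Borel in $X$.

Fix $A\in\mathcal A$ with $P(A)>0$. Split it into $A_0,\dots,A_d\in\mathcal A$ of positive probability, and fix $X\in\mathcal G_0$. At a zero of $f_{A_i}$, some partial derivative of order at least $0$ vanishes and has non-zero gradient. So the zero set $N_i$ of $f_{A_i}$ lies in countably many smooth hypersurfaces.

For $X+\sum_i\theta_i1_{A_i}$, the density attached to $A$ is $\sum_if_{A_i}(x-\theta_i)$. It has a zero only if
$$(\theta_0,\dots,\theta_d)\in\{(x-z_0,\dots,x-z_d):x\in\mathbb R^d,\ z_i\in N_i\}.$$
This set is covered by countably many smooth images of manifolds of dimension $d+(d+1)(d-1)<d(d+1)$, so it is Lebesgue null. Hence the Borel set of $X\in\mathcal G_0$ for which $f_A$ has a zero is shy. Take the union over $A$.

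Finally, $f_Y$ is entire for almost every pair by Theorem 3.1, so $m=f_Y/f$ is analytic. ∎

**Proof of Theorem 3.2.** Suppose first that $t_0$ is a common zero. If $t_0=0$, then $B$ contains no density. Otherwise, a density in $B$ forces $Ee^{it_0\cdot X}=0$. Since $e^{it_0\cdot X}\neq0$, some $A\in\mathcal A$ has $E[1_Ae^{it_0\cdot X}]\ne0$.

For fixed $A$, these two conditions define a Borel set. Along a line in the direction $t_01_A$, they read $a\,e^{i\theta\,t_0\cdot t_0}+b=0$ and $a\neq0$, which hold for at most countably many $\theta$. So the set is shy, as is the union over $A$.

For the other case, let $K$ be a real even Schwartz function whose Fourier transform takes values in $[0,1]$, equals $1$ on $\{|t|\le1\}$, and vanishes on $\{|t|\ge2\}$. Put $K_j(x)=2^{jd}K(2^jx)$, $L_0=K_1$, and $L_j=K_{j+1}-K_j$ for $j\ge1$. Then $L_j=K_{j+2}*L_j$, and $g=\sum_jL_j*g$ in $L^1$ for every $g\in L^1$. For $j\ge1$, the transform of $L_j$ is supported in $\{2^j\le|t|\le2^{j+2}\}$.

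If $\int(1+|x|)|g|\le M$, then $\int|x||L_j*g|\le CM$. Splitting at radius $R$ gives $\|L_j*g\|_1\le CR^{d/2}\|L_j*g\|_2+CM/R$. Optimizing over $R$,
$$\|L_j*g\|_1\le C_M\|L_j*g\|_2^{2/(d+2)}. \tag{6}$$

Now suppose there is no common zero. By compactness, some finite sum $h$ of functions $h_i*h_i(-\,\cdot)$, $h_i\in B$, has a strictly positive transform on $Q=\{|t|\le2^{j+1}\}$. Wiener's lemma (see Reiter and Stegeman 2000) says that if the transform of $h\in L^1$ has no zero on a compact $Q$, then its reciprocal agrees on $Q$ with the transform of some $g\in L^1$. Here $g$ may be taken real. Hence $K_j=K_j*g*h\in B$ for every $j$.

Choose $\Lambda$ to be at least $(2^j\|K_{j+2}\|_B)^{d+2}$ on the support of the transform of $L_j$, for every $j$. By Theorem 3.1, Plancherel's identity and (6), almost every $X$ has a density $f$ with
$$\|L_j*f\|_B\le\|K_{j+2}\|_B\|L_j*f\|_1=O(2^{-j}).$$
So $\sum_jL_j*f$ converges in $B$, and its sum is $f$. ∎

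**Proof of Theorem 4.1.** Choose non-decreasing integers $J_n\to\infty$ so slowly that $\sum_{j\le J_n}b_j=o(a_n)$. Let $n_j=\max(\{1\}\cup\{n:J_n<j\})$ and $\epsilon_j=2^{-j}/\sqrt{n_j}$. Then $\sqrt n\,\epsilon_j\le2^{-j}$ for $j>J_n$, so
$$\sum_j\min(\sqrt n\,\epsilon_j,\,b_j)=o(a_n). \tag{7}$$
By Theorem 3.1, the Cauchy-Schwarz inequality and Corollary 3.1, there is a prevalent set on which $f>0$ and $\|\varphi_{w,X}\|_{(j)}=O(\min(\epsilon_j,2^{-j}))$ for $w=1,Y$. This holds both for pairs and for fixed $Y$. Fix a point of that set. Write $\varphi=\varphi_{w,X}$, and let $\tilde\varphi$ be the thresholded version of $\hat\varphi=\hat\varphi_w$.

We have $E\|\hat\varphi-\varphi\|_{(j)}\le\|w\|_22^{-j}b_j/\sqrt n$. So, with probability at least $1-2^{1-J}\|w\|_2$,
$$\|\hat\varphi-\varphi\|_{(j)}\le b_j/\sqrt n\quad\text{for all }j\ge J.$$
On this event, consider a shell with $j\ge J$. If it is kept, its error is at most $b_j/\sqrt n<\|\varphi\|_{(j)}$. If it is dropped, its error is $\|\varphi\|_{(j)}\le3b_j/\sqrt n$. In both cases
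$$\|\tilde\varphi-\varphi\|_{(j)}\le3\min(\|\varphi\|_{(j)},\,b_j/\sqrt n).$$
Each shell with $j<J$ contributes at most $\|\hat\varphi-\varphi\|_{(j)}+2b_j/\sqrt n=O_P(n^{-1/2})$. Since $J$ is arbitrary, (7) gives
$$\int|\tilde\varphi-\varphi|e^{|t|}dt=o_P(a_n/\sqrt n).$$

By Fourier inversion, $\hat f_n$, $\hat f_{Y,n}$ and each of their derivatives converge uniformly at this rate. Since $f$ is bounded below near $Q$, the quotient rule gives the claim for $\hat m_n$. ∎

**Proof of Theorem 4.2.** Write $V=(Y,X)$ and $z=(y,x)$. Let $p_v$ be the density of $B\mapsto E[v1_B(V)]$, with $p=p_1$ and $p_A=p_{1_A}$. Let $\psi(V)$ be the target, $m(x_0)$ or $f(x_0)$. Let $e$ be the unit vector along the $y$-axis in the first case, and along the $x_1$-axis in the second.

Let $\mathcal D$ be the countable set of $\mathcal A$-simple functions with rational values in $[0,1]$. Fix smooth, compactly supported, $[0,1]$-valued functions $b\not\equiv0$ on $\mathbb R$ and $\chi$ on $\mathbb R^d$, with $\chi(0)>0$ and $\partial_1\chi(0)\ne0$. Put
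$$u_r(y,x)=b(y)\chi((x-x_0)/r),\qquad r=1,\tfrac12,\tfrac13,\dots$$
Below, $H^\ell$ and $W^{\ell,1}$ are the Sobolev spaces of order $\ell$ based on $L^2$ and $L^1$.

Outline:

1. Two analytic estimates control Fisher information.
2. On a prevalent set $\mathcal G$, each $u_rp$ is a limit of densities $p_v$ with $v\in\mathcal D$.
3. At each point of $\mathcal G$, some directions $ve$ move $\psi$ arbitrarily fast relative to Hellinger distance.
4. Root-$n$ consistency makes $\psi$ Lipschitz in Hellinger distance on each of countably many sets, which must then be shy.

Details:

*Step 1.* The proof of Theorem 3.2 gives $\|\partial^\gamma L_j*g\|_1\le C2^{j\ell}\|L_j*g\|_1$ for derivatives of order at most $\ell$. Also $\|L_j*g\|_2\le C2^{-j\ell'}\|g\|_{H^{\ell'}}$. Combining these with (6), for each $\ell$ there is an $\ell'$ such that
$$\|g\|_{W^{\ell,1}}\le C_M\|g\|_{H^{\ell'}}^{2/(d+3)}\quad\text{whenever }\int(1+|z|)|g|\le M. \tag{8}$$

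Next, let $g\ge0$ be smooth. We use a local form of Glaeser's (1963) inequality. Put
$$G(z)=\sup_{|h|\le1}|\partial_e^2g(z+he)|\le\int_{-1}^1(|\partial_e^2g|+|\partial_e^3g|)(z+he)\,dh.$$
Taylor's formula and $g\ge0$ give $|\partial_eg|\le g/h+Gh/2$ for $0<h\le1$. Where $g>0$, take $h^2=g/(g+G)$ to get $(\partial_eg)^2\le\frac94g(g+G)$. Where $g=0$, the derivative vanishes. With $0/0=0$, it follows that for every real $R$,
$$\int_{|z|>R+1}\frac{(\partial_eg)^2}{g}\le C\int_{|z|>R}\big(g+|\partial_e^2g|+|\partial_e^3g|\big). \tag{9}$$

*Step 2.* Let $\mathcal G$ be the set of $V$ such that:

(i) for each $A\in\mathcal A$ with $P(A)>0$, $p_A$ is strictly positive and lies in every $H^\ell$;

(ii) $\varphi_{Y,X}$ is integrable;

(iii) $\inf_{v\in\mathcal D}\|p_v-u_rp\|_{H^\ell}=0$ for all $r$ and $\ell$.

Writing the norms in terms of Fourier transforms shows that $\mathcal G$ is Borel and that $\psi$ is Borel on it. Conditions (i) and (ii) are prevalent by Section 3.

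For (iii), use the witness (1) for $\Lambda=e^{|t|^2}$. Fix $V_0$, $\ell$ and $u=u_r$. Put $V=V_0+\xi$, $V_k=V_0+\xi_1+\dots+\xi_k$, and $V_\infty=V$. Write $u(z)=\int\tilde u(s)e^{is\cdot z}ds$ with $\tilde u$ a Schwartz function. Then
$$\varphi_{u(V_k),V}(t)=\int\tilde u(s)\,E\big[e^{is\cdot V_k+it\cdot V}\big]ds.$$
The level $\xi_j$ enters the exponent with frequency $t$ or $t+s$. If $t\in S_{j+1}$ with $j\ge1$, and $|s|\le|t|/2$, both frequencies have norm at least $2^j$. Lemma 3.1 and Minkowski's inequality give
$$\big(\mathbf E|\varphi_{u(V_k),V}(t)|^2\big)^{1/2}\le\|\tilde u\|_1\delta_j^{1/2}+\int_{|s|>|t|/2}|\tilde u|.$$
This decays faster than any power of $|t|$, uniformly in $k\le\infty$. Almost surely $u(V_k)\to u(V)$ in $L^2_1$, so dominated convergence yields
$$\mathbf E\|p_{u(V_k)}-up\|_{H^\ell}^2\to0.$$

Now fix $k$ and $\tau>0$. Let $v$ be the first element, in a fixed enumeration of $\mathcal D$, with $\|v-u(V_k)\|_2\le\tau$. The weight $w=v-u(V_k)$ depends only on $\xi_1,\dots,\xi_k$. So $\mathbf E|\varphi_{w,V}(t)|^2$ is at most $\tau^2$ everywhere and, by Lemma 3.1, at most $\delta_j\tau^2$ on $S_j$ for $j>k$. Hence
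$$\mathbf E\|p_v-p_{u(V_k)}\|_{H^\ell}^2\le C_{k,\ell}\tau^2.$$
Letting $\tau\to0$ and then $k\to\infty$ shows that the infimum in (iii) vanishes almost surely. Thus $\mathcal G$ is prevalent.

*Step 3.* Fix $V\in\mathcal G$. Write $v\in\mathcal D$ as $\sum_iv_i1_{A_i}$, where the $A_i\in\mathcal A$ partition $\Omega$ and null cells are discarded. Then $V^t=V+tve$ has the positive density $p^t(z)=\sum_ip_{A_i}(z-tv_ie)$. By Cauchy-Schwarz,
$$\frac{(\partial_tp^t)^2}{p^t}(z)\le\sum_iv_i^2\,\frac{(\partial_ep_{A_i})^2}{p_{A_i}}(z-tv_ie).$$
By (8) and (9), the terms on the right are translates of integrable functions. Translation is continuous in $L^1$, so generalized dominated convergence gives
$$\int\frac{(\partial_tp^t)^2}{p^t}\to I(p_v)\quad\text{as }t\to0,\qquad\text{where } I(g)=\int\frac{(\partial_eg)^2}{p}.$$
Let $d_H$ be the $L^2$ distance between square roots of densities. Integrating $\partial_t\sqrt{p^t}$ in $t$ gives
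$$\limsup_{t\to0}d_H(V^t,V)/|t|\le\tfrac12I(p_v)^{1/2}. \tag{10}$$

Define $\lambda(g)=\int g(y,x_0)\,dy/f(x_0)$ in the regression case, and $\lambda(g)=-\int\partial_eg(y,x_0)\,dy$ in the density case. Sobolev embedding in $x$ bounds $\int\sup_x|\partial^\gamma g(y,x)|\,dy$ by a $W^{\ell,1}$ norm. So $\lambda$ is continuous in such a norm, and differentiation under the integral gives
$$\psi(V^t)=\psi(V)+t\lambda(p_v)+o(t). \tag{11}$$

By (iii) and (8), for each $r$ there are $v_n\in\mathcal D$ with $p_{v_n}\to u_rp$ in every $H^\ell$ and every $W^{\ell,1}$. Hence $\lambda(p_{v_n})\to\lambda(u_rp)$.

Also $I(p_{v_n})\to I(u_rp)$. To see this, let $u_r$ vanish outside $\{|z|\le R\}$. On $\{|z|\le R+1\}$, the derivatives converge uniformly and $p$ is bounded below. Outside that set, the integral tends to $0$ by (9), because $0\le p_{v_n}\le p$.

In the regression case, $\lambda(u_rp)$ is a positive constant and $I(u_rp)=O(r^d)$. In the density case, $|\lambda(u_rp)|\ge c/r$ for small $r$, and $I(u_rp)=O(r^{d-2})$. In both cases $|\lambda(u_rp)|/I(u_rp)^{1/2}\to\infty$ as $r\to0$. By (10) and (11), for each $M$ there is therefore a $v\in\mathcal D$ with
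$$|\psi(V^t)-\psi(V)|>6M\,d_H(V^t,V)\quad\text{for all small }t\ne0. \tag{12}$$

*Step 4.* For $M\in\mathbb N$, let $\mathcal E_M$ be the Borel set of $V\in\mathcal G$ such that $P(\sqrt n|T_n-\psi(V)|>M)\le\frac15$ for all $n\ge M$ when sampling from $V$. It is enough to show that each $\mathcal E_M$ is shy.

Let $V,V'\in\mathcal E_M$ have Hellinger distance $d_H$, with $0<d_H^2\le1/(4M)$. Take $n=\lfloor1/(4d_H^2)\rfloor$, so that $n\ge M$ and $n\ge1/(8d_H^2)$. The two sample laws differ by at most $\sqrt n\,d_H\le\frac12$ in total variation. Under the first law, $T_n$ is within $M/\sqrt n$ of both targets with probability at least $\frac45+(\frac45-\frac12)-1>0$. Hence
$$|\psi(V)-\psi(V')|\le2M/\sqrt n\le6M\,d_H.$$
The outer inequality also holds when $d_H=0$.

By (12), each $V\in\mathcal E_M$ is therefore isolated in $\mathcal E_M\cap(V+\mathbb Rve)$ for some non-zero $v\in\mathcal D$. For fixed $v$, the set of such $V$ is coanalytic, hence universally measurable. It meets each line in the direction $ve$ in a countable set, so it is shy. Take the union over $\mathcal D$. ∎

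**Proof of Theorem 4.3.** *Part 1.* If $\alpha<1$, let the coordinates of $\xi$ be independent fractional Brownian fields of index $h\in(\alpha,1)$. Their paths are Hölder of every order below $h$, so $\xi\in c^\alpha$. If $\alpha=1$, let $\xi$ be a linear map with iid standard normal entries, and put $h=1$. For every $X_0$,
$$\mathbf E|\varphi_{1,X_0+\xi}(t)|^2\le\iint e^{-c|t|^2|u-u'|^{2h}}du\,du'\le C(1+|t|)^{-k/h}.$$
When $\alpha<1$, let $h\downarrow\alpha$ along a sequence. In either case, almost every $X$ satisfies $\int|\varphi_{1,X}|^2|t|^{2s}dt<\infty$ whenever $0\le2s<k/\alpha-d$.

Invert the empirical characteristic function on $\{|t|\le T\}$, with $T=n^{\alpha/k}$. The mean squared $L^2$ error is $O(T^d/n+T^{-2s})$, which proves the claim.

*Part 2.* Fix a smooth, non-zero, $[0,1]$-valued $b$ supported in $(0,1)^k$. For a dyadic cube $J$, let $b_J$ be $b$ rescaled to $J$. With independent fair signs $\sigma_J$, use the witness
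$$\xi=\sum_{j\ge1}\xi_j,\qquad\xi_j=j^{-2}2^{-j\alpha}\sum_{J\text{ of side }2^{-j}}\sigma_Jb_J\,(1,0,\dots,0).$$
The Hölder norm of $\xi_j$ is $O(j^{-2})$. Fix $X_0$, and put $X=X_0+\xi$, $N=2^{jk}$, and $n=N/2$. Generate the sample as $X(u_1),\dots,X(u_n)$, with the $u_i$ iid uniform and independent of $\xi$.

Call a cube of side $2^{-j}$ *free* if its interior contains no $u_i$. At least $N/2$ cubes are free. Condition on the $u_i$ and on all signs except those of the free cubes of side $2^{-j}$. This fixes the data, and hence the Fourier transform $\hat\varphi$ of $\hat f_n$.

With $X'=X-\xi_j$, the true transform is
$$\varphi_{1,X}(t)=z_0(t)+\sum_{J\text{ free}}\sigma_Jz_J(t),\qquad z_J(t)=i\int_Je^{it\cdot X'(u)}\sin\big(t_1j^{-2}2^{-j\alpha}b_J(u)\big)du,$$
where $z_0$ and the $z_J$ are fixed by the conditioning.

Let $t\in[\tau,2\tau]^d$, where $\tau=c_02^{j\alpha}$. Choose $c_0\le\frac12$, depending only on $X_0$, so that $t\cdot X'$ varies by at most $1$ on each cube of side $2^{-j}$. The argument of the sine lies in $[0,1]$, so $|z_J(t)|\ge cj^{-2}/N$. Consequently, either the real parts or the imaginary parts of at least $N/4$ of the free $z_J(t)$ have absolute value at least $cj^{-2}/(2N)$.

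Erdős (1945) shows that a sum of $L$ randomly signed reals, each of absolute value at least $a$, falls in any open interval of length $2a$ with probability at most $C/\sqrt L$. Therefore, conditionally,
$$\mathbf P\big(|\hat\varphi(t)-\varphi_{1,X}(t)|\le j^{-4}N^{-1/2}\big)\le C(j^{-2}+N^{-1/2})\le Cj^{-2}.$$
By Fubini's theorem and Markov's inequality, with probability at least $1-Cj^{-2}$ the reverse inequality holds on half of $[\tau,2\tau]^d$. In that event,
$$\|\hat\varphi-\varphi_{1,X}\|_2^2\ge c\,j^{-8}\tau^d/N\ge c\,j^{-8}n^{-2\rho}.$$

Let $\kappa_j(X)$ be the sampling probability, at $n=2^{jk-1}$, that $\|\hat\varphi-\varphi_{1,X}\|_2\le j^{-5}n^{-\rho}$. It is Borel in $X$, and we have shown that $\sum_j\mathbf E\kappa_j(X_0+\xi)<\infty$ for every $X_0$. So $\kappa_j(X)\to0$ for almost every $X$. By Plancherel's identity, this excludes every rate $n^{-\rho-\epsilon}$. ∎

**Proof of Lemma 5.1.** Use the witness of Theorem 3.1 with $\Lambda=1$, and put $Z=Z_0+\xi$. Almost surely $Z$ has a density $f$. By (5), $\mathbf E|\varphi_{1_c,Z}(t)|^2\le P(c)\min(P(c),\delta_j)$ on $S_j$. So, if $\mathcal Q$ has mesh at most $\mu$,
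$$\mathbf E\sum_{c\in\mathcal Q}\|f_c\|_2^2\le\kappa(\mu):=\sum_j\operatorname{vol}(S_j)\min(\mu,\delta_j).$$
By dominated convergence, $\kappa(\mu)\to0$ as $\mu\to0$.

Now $D(\mathcal Q,Z)=\int\sum_cf_c^2/f$, and the integrand is at most $f$. Moreover $P(f(Z)\le\tau)\le\tau(2R)^p+E|Z|^2/R^2$ for all $\tau,R>0$. Taking $R=\tau^{-1/(p+2)}$ gives
$$D(\mathcal Q,Z)\le\tau^{-1}\sum_c\|f_c\|_2^2+(2^p+E|Z|^2)\,\tau^{2/(p+2)}.$$
Put $\tau_k=\epsilon_k^{(p+2)/2}$, and choose $\mu_k$ with $\kappa(\mu_k)\le2^{-k}\tau_k\epsilon_k$. The Borel-Cantelli lemma completes the proof. ∎

**Proof of Theorem 5.1.** By Lemma 5.1, there are partitions for which the Borel set $\{Z:D(\mathcal Q_k,Z)\to0\}$ is prevalent. If $\sigma(Z)=\mathcal F$ up to null sets, then $D(\mathcal Q_k,Z)=1$ for all $k$. This proves the first claim.

Almost every $(Z,W)$ has a joint density. For such a pair, let $W_1$ be the first instrument. The Riemann-Lebesgue lemma and bounded convergence give $\|E(\cos(jW_1)|Z)\|_2\to0$, while $\|\cos(jW_1)\|_2^2\to\frac12$. So the adjoint of $\pi_W:L^2(Z)\to L^2(W)$ is not bounded below, and $\pi_W$ is not onto. ∎

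**Proof of Theorem 5.2.** We may assume $s<\infty$. The map $(H,Z)\mapsto E(H|Z)$ is Borel, being the limit of conditional expectations given finite partitions of the range of $Z$. Both exceptional sets are thus projections of Borel sets, so they are universally measurable. It remains to give a witness.

*The witness.* Let $A_1,A_2,\dots$ list $\mathcal A$, with each set appearing infinitely often. Put $\beta_k=k^{-4}4^{-k}$. Take $\xi$ and $\mathcal Q_k$ from Lemma 5.1 with $\epsilon_k=k^{-2}\beta_k$, refining $\mathcal Q_k$ so that $A_k$ is a union of cells. Independently of $\xi$ and of each other:

- form $M_k\subset A_k$ by including each cell of $\mathcal Q_k$ inside $A_k$ independently with probability $\beta_k$;
- draw $U_k$ uniformly from $[2^k,2^{k+1}]^q$;
- draw $\theta_k$ uniformly from $[0,2^k]$.

Given any $(Y_0,Z_0,W_0)$, set
$$Y=Y_0+\sum_k\theta_k1_{M_k},\qquad Z=Z_0+\xi,\qquad W=W_0+\sum_kU_k1_{M_k}.$$
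The $k$th terms have norm at most $2k^{-2}$ in $L^2(\mathbf P\otimes P)$, so the series converge in $L^2(P)$ almost surely. The vector $W^{(k)}=W-U_k1_{M_k}$ does not depend on $(U_k,M_k)$, and $\sup_k\mathbf EE|W^{(k)}|^2<\infty$.

*Two estimates.* Define the events
$$G_k=\{|W-U_k|\le k\},\qquad F_k=\{|W^{(k)}|\le k\},\qquad N_k=\{|W^{(k)}-U_k|\le k\}.$$
For each draw of the witness, $G_k\in\sigma(W)$, $G_k\cap M_k=F_k\cap M_k$, and $G_k\setminus M_k\subset N_k$.

On $N_k$ we have $|W^{(k)}|\ge2^{k-1}$. Integrating first over $U_k$ and then using Chebyshev's inequality gives $\mathbf EP(N_k)\le C(2k/2^k)^q4^{-k}$. So, almost surely,
$$P(N_k)=O\big(k^{q+2}2^{-k(q+2)}\big). \tag{13}$$

Conditionally on $Z$ and $W^{(k)}$, the cells of $M_k$ are still selected independently. The conditional mean of
$$\|\beta_k^{-1}P(F_k\cap M_k|Z)-P(F_k\cap A_k|Z)\|_2^2$$
is therefore at most $\beta_k^{-1}D(\mathcal Q_k,Z)$, which is almost surely $O(k^{-2})$. Summing over $k$ conditionally on $Z$ shows that these norms tend to $0$ almost surely. Also $\sum_k\mathbf EP(F_k^c)<\infty$, by Chebyshev's inequality. So, almost surely,
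$$\|\beta_k^{-1}P(G_k\cap M_k|Z)-P(A_k|Z)\|_2\to0. \tag{14}$$

*Part 2.* Fix a draw satisfying (13) and (14). Suppose $h(Z)\in L^s$ and $E(h(Z)|W)=0$. The condition $s>1+2/q$ says that $(q+2)(1-1/s)>2$. So Hölder's inequality and (13) give $E[|h(Z)|1_{N_k}]=o(\beta_k)$. Since $s\ge2$, (14) gives
$$0=\beta_k^{-1}E[h(Z)1_{G_k}]=E[h(Z)1_{A_k}]+o(1).$$
Each $A\in\mathcal A$ recurs infinitely often. Hence $E[h(Z)1_A]=0$ for all $A\in\mathcal A$, and $h(Z)=0$.

*Part 1.* The number $E[Y1_{G_k}]$ equals $\theta_kP(G_k\cap M_k)$ plus a term not involving $\theta_k$. Conditioning on everything except $\theta_k$,
$$\mathbf P\big(|E[Y1_{G_k}]|<k^{-2}2^kP(G_k\cap M_k)\big)\le2k^{-2}.$$
Along the $k$ with $A_k=\Omega$, (14) gives $P(G_k\cap M_k)/\beta_k\to1$. So, almost surely, $|E[Y1_{G_k}]|\ge k^{-6}2^{-k-1}$ for infinitely many $k$.

For every $h(Z)\in L^2_1$, however, (13) and (14) give
$$|E[h(Z)1_{G_k}]|=O\big(\beta_k+P(N_k)^{1/2}\big)=O\big(k^{1+q/2}2^{-3k/2}\big).$$
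An instrumental regression would make these two expectations equal for all $k$, so none exists. ∎

**Proof of Theorem 5.3.** Let $c_j\cos(jz_1)\in\mathcal H$ with $0<|c_j|\le1$. Choose non-decreasing $j_n\to\infty$ so slowly that $|c_{j_n}|/r_n\to\infty$. Then choose $\epsilon_j>0$ with $n\epsilon_{j_n}\to0$.

The functions on $\mathbb R^{p+q}$ for which
$$\|g\|_B=\|g\|_1+\sup_j\epsilon_j^{-1}\int\Big|\int e^{ijz_1}g(z,w)\,dz\Big|dw$$
is finite form a regularity class. It contains every kernel $K_\ell$ from the proof of Theorem 3.2, because for that kernel the inner integral vanishes when $j\ge2^{\ell+1}$. So there is no common Fourier zero, and almost every $(Z,W)$ has a density in $B$. For such a pair,
$$\|E(\cos(jZ_1)|W)\|_2^2\le E|E(\cos(jZ_1)|W)|=O(\epsilon_j).$$

For $h=0$ and for $h=h_n=c_{j_n}\cos(j_nz_1)$, let $Y$ equal $E(h(Z)|W)$ plus independent standard normal noise. Both are models. The Kullback-Leibler divergence between their $n$-sample laws is
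$$\tfrac n2\|E(h_n(Z)|W)\|_2^2=O(n\epsilon_{j_n})\to0,$$
so their total variation distance tends to $0$.

Since $E\cos^2(jZ_1)\to\frac12$, eventually $\|h_n\|_{L^2(P_Z)}>2r_n$. No estimate is then within $r_n$ of both $0$ and $h_n$, so the two error probabilities sum to at least $1-o(1)$. ∎

**Proof of Theorem 6.1.** The consistent maps form a $G_\delta$ set. Let $(x_k)$ be a sequence of unit vectors in which each member of a countable dense subset of the unit sphere appears infinitely often. A map $F$ is consistent if $\operatorname{dist}(x_k,\operatorname{span}F(\Theta))\to0$.

*Consistency is not shy.* Let $\mathcal K\subset C(\Theta;\mathfrak X)$ be compact. Choose distinct $\theta_k\to\theta_\infty$, all different from $\theta_\infty$. Choose continuous $b_k:\Theta\to[0,1]$ with disjoint supports, $b_k(\theta_k)=1$ and $b_k(\theta_\infty)=0$. By equicontinuity,
$$\lambda_k=k^{-1}+\sup_{G\in\mathcal K}\|G(\theta_k)-G(\theta_\infty)\|^{1/2}\to0.$$
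So $F_0=\sum_k\lambda_kb_kx_k$ is continuous. Every $F\in F_0+\mathcal K$ satisfies $\lambda_k^{-1}(F(\theta_k)-F(\theta_\infty))-x_k\to0$, and is therefore consistent.

*B-convexity is sufficient.* With $r$ as in (3), choose $n_k$ such that $n_k^{1/r-1}\le4^{-k}$. For each $k\ge1$, choose distinct points $\theta_{k,i}$, $i\le n_k$. Choose continuous $b_{k,i}:\Theta\to[0,1]$, with disjoint supports for fixed $k$ and with $b_{k,i}(\theta_{k,i})=1$. With independent fair signs, use the witness
$$\xi=\sum_k\xi_k,\qquad\xi_k=2^{-k}x_k\sum_i\sigma_{k,i}b_{k,i}.$$
For any $F_0$, put $F=F_0+\xi$. Then
$$\frac{2^k}{n_k}\sum_i\sigma_{k,i}F(\theta_{k,i})-x_k=\frac{2^k}{n_k}\sum_i\sigma_{k,i}(F-\xi_k)(\theta_{k,i}).$$
The map $F-\xi_k$ is independent of the level $k$ signs and has norm at most $\|F_0\|+1$. By (3), the right side has expected norm $O(2^{-k})$. It therefore tends to $0$ almost surely, and $F$ is almost surely consistent.

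*B-convexity is necessary.* Suppose $\mathfrak X$ is not B-convex, and let $\mathcal K\subset C(\Theta;\mathfrak X)$ be compact. We construct an $F_0$ such that no member of $F_0+\mathcal K$ is consistent.

The set $\Gamma=\{x^*\circ G:G\in\mathcal K,\ \|x^*\|\le1\}$ is equicontinuous and bounded by some $M>0$. Put $\Gamma_0=\Gamma$. Given a bounded equicontinuous $\Gamma_k$, choose a finite partition of unity $(b_{k,i})_{i\le n_k}$ and points $\theta_{k,i}$ such that $Q_k\gamma=\sum_i\gamma(\theta_{k,i})b_{k,i}$ is within $M4^{-k-1}$ of $\gamma$ for all $\gamma\in\Gamma_k$. Put $\Gamma_{k+1}=\{\gamma-Q_k\gamma:\gamma\in\Gamma_k\}$, which is again bounded and equicontinuous. Every $\gamma\in\Gamma$ then has an expansion
$$\gamma=\sum_{k\ge0}\sum_ic_{k,i}b_{k,i},\qquad|c_{k,i}|\le M4^{-k}. \tag{15}$$

No closed subspace of finite codimension is B-convex, so each contains families satisfying (4) of every length. We use Mazur's construction (Lindenstrauss and Tzafriri 1977, §1.a). For a finite dimensional subspace $E$ and $\epsilon>0$, the common kernel of finitely many nearly norming functionals is a subspace $N$ with $\|x\|\le(1+\epsilon)\|x+y\|$ for all $x\in E$, $y\in N$.

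Start from a unit vector $\bar x$. Successively choose blocks $(x_{k,i})_{i\le n_k}$ satisfying (4), each inside such an $N$ for the span of the vectors already chosen, with $\prod_k(1+\epsilon_k)\le2$. For a finite combination $x=a\bar x+\sum_{k,i}a_{k,i}x_{k,i}$, every partial sum over initial blocks has norm at most $2\|x\|$. Hence
$$|a|\le2\|x\|,\qquad\sum_i|a_{k,i}|\le8\|x\|\quad\text{for every }k. \tag{16}$$

Define the continuous map
$$F_0=32M\sum_{k\ge0}2^{-k}\sum_ib_{k,i}x_{k,i}.$$
Given $\gamma\in\Gamma$ with expansion (15), prescribe $x^*(\bar x)=0$ and $x^*(x_{k,i})=2^kc_{k,i}/(32M)$. By (16) and the Hahn-Banach theorem, this extends to a functional with
$$\|x^*\|\le8\sum_{k\ge0}2^{-k}/32=\tfrac12,\qquad x^*\circ F_0=\gamma.$$
By (16) there is also an $x_0^*$ with $x_0^*(\bar x)=1$ that vanishes on every block, so that $x_0^*\circ F_0=0$.

Fix $G\in\mathcal K$. By scaling the preceding construction, choose recursively $x_{\ell+1}^*$ with
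$$x_{\ell+1}^*\circ F_0=-x_\ell^*\circ G,\qquad x_{\ell+1}^*(\bar x)=0,\qquad\|x_{\ell+1}^*\|\le\tfrac12\|x_\ell^*\|.$$
The sum $x^*=\sum_{\ell\ge0}x_\ell^*$ converges and has $x^*(\bar x)=1$. By telescoping, $x^*\circ(F_0+G)=0$, so $F_0+G$ is not consistent. The inconsistent maps thus contain a translate of every compact set, and they are not shy. ∎
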